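\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

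\begin{document}

\title{Almost Global Cluster Synchronization of Kuramoto Oscillators under Weak Coupling or Strong Detuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider Kuramoto oscillators with an external equitable partition into connected clusters and with equal natural frequencies in each cluster. Kato and Ishii proved that cluster synchronization is locally exponentially stable if the clusters are coupled weakly enough or detuned strongly enough. This paper determines the global behavior in these two regimes. We impose a spectral condition on the isolated clusters, which holds for generic intra-cluster weights and for trees and uniformly weighted complete graphs. For sufficiently weak coupling or strong detuning, almost every solution then achieves cluster synchronization if and only if each cluster synchronizes almost globally on its own. For generic weights, the threshold depends on the cluster graphs but not on how many copies of them are interconnected. The required detuning is quadratic in the inter-cluster coupling strength. This order is optimal, even for a two-cluster network in which linear detuning gives local stability. If the partition is not equitable, almost every solution converges to one of finitely many invariant tori.
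\end{abstract}

\section{Introduction}

Networks of oscillators often split into groups that move in unison while the groups drift relative to one another. This behavior, known as \emph{cluster synchronization}, serves as a model of functional connectivity in the brain and has been studied in detail for the Kuramoto model \cite{Kuramoto,Schaub,Menara,KI}.

The stability theory for this model explains when a synchronization pattern survives a small disturbance. It does not tell us whether the pattern will emerge from a disordered initial state. The purpose of this paper is to answer the second question. We first recall the known synchronization conditions and then describe the tools needed to pass from local to global statements.

\subsection{Local and Global Conditions for Kuramoto Oscillators}

The cluster synchronization manifold is invariant when the partition is externally equitable and the natural frequencies agree within clusters \cite{Schaub}. Menara \emph{et al.} \cite{Menara} proved its local stability for weak inter-cluster coupling and in the limit of infinite frequency differences. Tighter approximate tests were given in \cite{MenaraACC}. The result closest to ours is due to Kato and Ishii \cite[Theorem~3]{KI}. For any number of connected clusters, they showed that the manifold is locally exponentially stable if (i) all inter-cluster weights are below a threshold or (ii) all frequency differences across inter-cluster edges are above a finite threshold. Related studies treat phase cohesiveness from restricted sets of initial states \cite{Qin} and local stability under adaptive coupling \cite{Feketa}. Global convergence can fail, since other invariant sets may coexist with the manifold \cite[Example~1]{Menara}.

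Much more is known for a single network of identical oscillators. Almost every solution synchronizes on trees and complete graphs \cite{Canale,Taylor}, on dense graphs \cite{KST,LZ,OKeeffe}, and on good expanders \cite{Abdalla}. These results rest on the gradient structure of the model, which is lost on the torus once the natural frequencies differ. To our knowledge, no corresponding almost global criterion has been available for the cluster synchronization problem of \cite{Menara,KI}.

\subsection{Averaging and Almost Global Stability}

Averaging guarantees that solutions stay close to those of an average system \cite{SVM}; see \cite{Taringoo} for compact manifolds. Closeness alone does not prevent a set of positive measure from being trapped near an unstable equilibrium. The same gap is left by input-to-state stability with respect to several invariant sets \cite{AE}. Angeli and Praly \cite{AP} closed it for systems with isolated, exponentially unstable equilibria under small disturbances.

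Our average system consists of the uncoupled clusters. Its equilibria are never isolated, because each cluster can be rotated. For complete graphs of even order at least four, they do not even form a manifold. Moreover, the perturbation depends on the state, and we want estimates that do not deteriorate as clusters are added. We therefore use invariant cones \cite{HPS} in a cluster-wise maximum norm. Singular sets of equilibria are handled by volume growth, an idea found in \cite{Rantzer} and, for Kuramoto oscillators, in \cite{HaRyoo}. We combine it with a graph property of trapped sets that is inspired by \cite{BC}.

\subsection{Contributions and Paper Structure}

We measure the interaction between clusters by one parameter $\kappa$. It satisfies $\kappa\le\beta^2/(\beta+\Omega)$, where $\beta$ is the largest inter-cluster degree and $\Omega$ is the smallest detuning across an inter-cluster edge. Small $\kappa$ thus covers both regimes of \cite{KI}. Our contributions are the following.
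\begin{enumerate}
\item Under the hypotheses of \cite[Theorem~3]{KI}, we show that the manifold attracts any prescribed compact subset of the product of the clusters' own basins once $\kappa$ is small. Under an additional spectral condition, valid for generic intra-cluster weights, it attracts almost every solution for small $\kappa$ if and only if each isolated cluster synchronizes almost globally. (Section~\ref{sec:general})
\item We exhibit two clusters for which detuning of order $\beta$ gives local stability, whereas the threshold for almost global stability is of order $\beta^2$. (Section~\ref{sec:two})
\item For partitions that are not equitable, we identify the attractors of almost all solutions, again under the spectral condition and for small $\kappa$. (Section~\ref{sec:noEEP})
\end{enumerate}
Our thresholds for $\kappa$ come from compactness arguments and are not given in closed form.

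Section~\ref{sec:prelim} formulates the problem and reduces it to a perturbed gradient system. Section~\ref{sec:perturbed} analyzes such systems, and Section~\ref{sec:main} contains the synchronization conditions. The longer proofs are collected in the Appendix.

\subsection{Notations}

We write $\bbT^N=\bbR^N/2\pi\bbZ^N$, and $\one$ is a vector of ones. The Euclidean norm is $|\cdot|$ and the maximum norm is $\|\cdot\|_\infty$. For a vector $w=(w^1,\dots,w^r)$ split according to clusters, we put $\|w\|:=\max_p|w^p|$. Distances on $\bbT^N$ are taken in this norm, and matrices carry the induced norms. Bounds on functions are meant to hold at every point. The Jacobian of $X$ is $DX$. The terms ``null'' and ``almost every'' refer to Lebesgue measure, and $\calH^k$ is the $k$-dimensional Hausdorff measure.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Formulation}

Let $\calG$ be a connected undirected graph on $\{1,\dots,N\}$ with weights $a_{ij}=a_{ji}\ge0$. The Kuramoto model is
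\begin{equation}\label{eq:K}
\dot\theta_i=\omega_i+\sum_{j=1}^Na_{ij}\sin(\theta_j-\theta_i).
\end{equation}
Let $\Pi=\{\calC_1,\dots,\calC_r\}$, $r\ge2$, be a partition of the nodes. As in \cite{KI}, each cluster has at least two nodes and induces a connected weighted subgraph $\calG_p$. Let $S\subset\bbR^N$ be the subspace of vectors that are constant on every cluster. Its image $\calS_\Pi$ in $\bbT^N$ is the \emph{cluster synchronization manifold}. It is invariant under the following two assumptions \cite{Schaub}.

\begin{assumption}\label{as:freq}
The natural frequencies satisfy $\omega\in S$.
\end{assumption}

\begin{assumption}\label{as:eep}
The partition is an external equitable partition (EEP): for $p\ne q$, the sum $\sum_{j\in\calC_q}a_{ij}$ is the same for all $i\in\calC_p$.
\end{assumption}

\begin{definition}
A compact invariant set $\calM$ is \emph{exponentially stable} if there are $C,\lambda,\delta>0$ such that $\dist(\theta(0),\calM)<\delta$ implies
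\[
\dist(\theta(t),\calM)\le C\e^{-\lambda t}\dist(\theta(0),\calM),\quad t\ge0.
\]
It is \emph{almost globally stable} if, in addition, $\dist(\theta(t),\calM)\to0$ for almost every $\theta(0)\in\bbT^N$.
\end{definition}

Let $\calC(i)$ denote the cluster of node $i$, and define
\begin{equation}\label{eq:kappa}
\beta:=\max_i\!\sum_{j\notin\calC(i)}\!a_{ij},\quad
\kappa:=\max_i\!\sum_{j\notin\calC(i)}\frac{\beta a_{ij}}{\beta+|\omega_i-\omega_j|}.
\end{equation}
If $\Omega$ is the minimum of $|\omega_i-\omega_j|$ over inter-cluster edges, then
\begin{equation}\label{eq:tradeoff}
\kappa\le\frac{\beta^2}{\beta+\Omega}.
\end{equation}
Hence, $\kappa$ is small if $\beta$ is small or if $\Omega$ is large. It is also small when some edges are weak and all the others are strongly detuned.

To keep track of constants, we fix a finite family $\calF$ of connected weighted graphs and suppose that each $\calG_p$ is a copy of a member of $\calF$. For a single network, one may take $\calF=\{\calG_1,\dots,\calG_r\}$. A constant that depends only on $\calF$ is independent of $r$, of $\omega$, and of the inter-cluster edges. Let $n$ and $d$ be the largest number of nodes and the largest weighted degree occurring in $\calF$.

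\subsection{Isolated Clusters}

A graph $\Gamma\in\calF$ defines the gradient system $\dot y=F_\Gamma(y):=-\nabla U_\Gamma(y)$, where
\[
U_\Gamma(y):=\sum_{\{i,j\}\in\Gamma}a_{ij}\bigl(1-\cos(y_i-y_j)\bigr).
\]
We call $\Gamma$ \emph{synchronizing} if almost every solution converges to the circle of states with equal phases. The Jacobian $J_\Gamma:=DF_\Gamma$ is symmetric, and $J_\Gamma\one=0$. The equilibria form a compact real algebraic set in the variables $\cos y_i$ and $\sin y_i$. This set has finitely many connected components, and $U_\Gamma$ is constant on each of them \cite{BCR}. We refer to them simply as \emph{components}.

An equilibrium $z$ is \emph{nondegenerate} if $\ker J_\Gamma(z)=\Span(\one)$. Its component is then the circle $z+\Span(\one)$. It is a \emph{sink} if it is nondegenerate and $J_\Gamma(z)\preceq0$, and a \emph{saddle} if $J_\Gamma(z)$ has a positive eigenvalue. The synchronized states are sinks because $\Gamma$ is connected.

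\begin{assumption}\label{as:spec}
Every equilibrium of every $\Gamma\in\calF$ is a sink or a saddle. Moreover, one of the following holds:
\begin{enumerate}
\item[(a)] for every $\Gamma\in\calF$, the number of positive eigenvalues of $J_\Gamma$ is constant on each component;
\item[(b)] for every $\Gamma\in\calF$, the number of negative eigenvalues of $J_\Gamma$ is constant on each component.
\end{enumerate}
\end{assumption}

Under this assumption, a component is either a circle of sinks or a set of saddles. If all equilibria are nondegenerate, the assumption holds with both (a) and (b). The next proposition shows that this is the typical case. Its last two items describe well-known landscapes \cite{Canale,Taylor}.

\begin{proposition}\label{pr:generic}
\begin{enumerate}
\item On any connected graph, all equilibria are nondegenerate for an open set of positive weights of full measure.
\item On a tree with positive weights, all equilibria are nondegenerate, and the only sinks are the synchronized states.
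\item On a complete graph with equal weights, every nonsynchronized equilibrium is a saddle and (b) holds. If the number of nodes is odd, (a) holds as well.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:generic}.
\end{IEEEproof}

\subsection{Reformulation as a Perturbed Gradient System}

Write \eqref{eq:K} as $\dot\theta=\omega+F(\theta)+G(\theta)$. Here, $F$ has the blocks $F_{\calG_p}(\theta^p)$, and $G$ collects the inter-cluster terms. Put $J:=DF$. Both $F$ and $J$ are invariant under translations by $S$.

We use the classical near-identity transformation of averaging theory \cite{SVM}, applied on the whole torus. Its only divisors are frequency differences across edges, so no nonresonance condition is needed.

\begin{lemma}\label{le:average}
Suppose that Assumption~\ref{as:freq} holds and that $\varepsilon:=\sqrt{\kappa/d}\le1/8$. There is a smooth diffeomorphism $\Psi$ of $\bbT^N$ with $\|\Psi-\mathrm{id}\|_\infty\le2\varepsilon$ such that $x=\Psi(\theta)$ satisfies
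\begin{equation}\label{eq:P}
\dot x=\omega+F(x)+R(x),
\end{equation}
where $\|R\|_\infty\le72d\varepsilon$ and $\|DR\|_\infty\le72d\varepsilon$. If Assumption~\ref{as:eep} also holds, then $\Psi(\calS_\Pi)=\calS_\Pi$.
\end{lemma}

\begin{IEEEproof}
Call an inter-cluster edge \emph{fast} if $\beta>d\varepsilon$ and $|\omega_i-\omega_j|\ge\beta$, and \emph{slow} otherwise. Set
\[
\beta_{\mathrm s}:=\max_i\sum_{j\text{ slow}}a_{ij},\qquad
\eta:=\max_i\sum_{j\text{ fast}}\frac{a_{ij}}{|\omega_i-\omega_j|},
\]
where the sums run over the edges at $i$ of the indicated type. If $\beta\le d\varepsilon$, then $\beta_{\mathrm s}=\beta$ and $\eta=0$. Otherwise, \eqref{eq:kappa} shows that $\beta_{\mathrm s}$ and $\beta\eta$ are at most $2\kappa=2d\varepsilon^2$. In both cases,
\begin{equation}\label{eq:sizes}
\beta_{\mathrm s}\le d\varepsilon,\qquad\eta\le2\varepsilon,\qquad\beta\eta\le d\varepsilon/4.
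\end{equation}
Define $\Psi:=\mathrm{id}+H$ with
\begin{equation}\label{eq:H}
H_i(\theta):=\sum_{j\text{ fast}}\frac{a_{ij}}{\omega_j-\omega_i}\cos(\theta_j-\theta_i).
\end{equation}

Consider any vector field $X_i=\sum_jc_{ij}g(\theta_j-\theta_i)$ with $g\in\{\sin,\cos\}$ and $\sum_j|c_{ij}|\le m$. In the maximum norm, $X$ and its first two derivatives are bounded by $m$, $2m$, and $4m$. In particular, $\|DH\|_\infty\le2\eta\le1/2$. Thus, $\Psi$ is a diffeomorphism and $\|(D\Psi)^{-1}\|_\infty\le2$.

The term $DH\,\omega$ cancels the fast part of $G$. Denoting the slow part by $G_{\mathrm s}$, we obtain \eqref{eq:P} with
\[
R\circ\Psi=F-F\circ\Psi+G_{\mathrm s}+DH\,(F+G).
\]
The bounds just stated give
\begin{align*}
\|R\circ\Psi\|_\infty&\le2d\eta+\beta_{\mathrm s}+2\eta(d+\beta),\\
\|D(R\circ\Psi)\|_\infty&\le8d\eta+2\beta_{\mathrm s}+8\eta(d+\beta).
\end{align*}
By \eqref{eq:sizes}, both are at most $36d\varepsilon$, which proves the estimates.

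Finally, whether an edge is fast depends only on the two clusters that it joins. Assumption~\ref{as:eep} therefore gives $H(S)\subset S$. Since $H$ is a contraction, $\mathrm{id}+H$ maps $S$ onto $S$.
\end{IEEEproof}

\section{Almost Global Behavior of\\ Perturbed Gradient Systems}\label{sec:perturbed}

In this section, we study \eqref{eq:P} for any $r\ge1$, any $\omega\in S$, and any smooth $R$ satisfying
\[
\|R\|\le\sigma,\qquad\|DR\|\le\sigma.
\]
For the Kuramoto model, Lemma~\ref{le:average} provides
\begin{equation}\label{eq:sigma}
\sigma=72\sqrt{nd\kappa}.
\end{equation}
The flow of \eqref{eq:P} is denoted by $\phi_t$. If $Z=Z_1\times\dots\times Z_r$ is a product of components, we write
\[
\calN_\rho(Z):=\{x:\dist(x^p,Z_p)\le\rho\text{ for all }p\}.
\]

\subsection{Invariant Tori near Sinks}

Let $z=(z^1,\dots,z^r)$ consist of sinks, and let $Z=z+S$ be the corresponding product of circles. Near $Z$, we use coordinates $x=z+v+u$ with $v\in S$ and $u\in S^\perp$. The following result is a form of the persistence theorem for normally attracting manifolds \cite{HPS}. We need it with constants that are independent of $r$ and $\omega$.

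\begin{theorem}\label{th:torus}
There are $\rho_1,\sigma_1,\gamma_1>0$, depending only on $\calF$, with the following properties. The sets $\calN_{\rho_1}(Z)$ for different products $Z$ of sink circles are disjoint. If $\sigma\le\sigma_1$, each of them is forward invariant, and its largest invariant subset is an $r$-torus
\[
\calM_Z=\{z+v+h(v):v\in S\},
\]
where $h\colon S\to S^\perp$ is periodic, $1$-Lipschitz, and bounded by $\sigma/\gamma_1$. This torus is exponentially stable and attracts every solution in $\calN_{\rho_1}(Z)$ exponentially.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:torus}.
\end{IEEEproof}

\subsection{Ultimate Confinement of All Solutions}

The next lemma is an input-to-state property of the kind studied in \cite{AE}. It concerns one cluster at a time and does not use Assumption~\ref{as:spec}.

\begin{lemma}\label{le:confine}
For each $\rho>0$, there is $\sigma_2>0$, depending only on $\calF$ and $\rho$, such that the following holds for $\sigma\le\sigma_2$. Every solution of \eqref{eq:P} eventually remains in $\calN_\rho(Z)$ for some product $Z$ of components.
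\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:confine}.
\end{IEEEproof}

\subsection{Escape from Saddles}

A solution may drift along a continuum of saddles while expanding and contracting directions exchange roles. Conditions (a) and (b) supply a spectral gap that controls this effect.

\begin{lemma}\label{le:null}
Suppose that Assumption~\ref{as:spec} holds. There are $\rho\in(0,\rho_1]$ and $\sigma_3>0$ such that, if $\sigma\le\sigma_3$ and some factor of $Z$ consists of saddles, then
\[
\Lambda_Z:=\{x:\phi_t(x)\in\calN_\rho(Z)\text{ for all }t\ge0\}
\]
is null. The constants depend only on $\calF$ in case (a), and only on $\calF$ and $r$ in case (b).
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:null}.
\end{IEEEproof}

\begin{theorem}\label{th:ae}
Suppose that Assumption~\ref{as:spec} holds. There is $\sigma^*\in(0,\sigma_1]$ such that, if $\sigma\le\sigma^*$, almost every solution of \eqref{eq:P} converges exponentially to one of the tori $\calM_Z$. The constant $\sigma^*$ depends only on $\calF$ in case (a), and only on $\calF$ and $r$ in case (b).
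\end{theorem}

\begin{IEEEproof}
Take $\rho$ from Lemma~\ref{le:null}, and let $\sigma^*:=\min\{\sigma_1,\sigma_2,\sigma_3\}$. By Lemma~\ref{le:confine}, each solution eventually remains in some $\calN_\rho(Z)$. If $Z$ has a factor of saddles, the initial state lies in the null set $\bigcup_{m=0}^\infty\phi_{-m}(\Lambda_Z)$. There are finitely many such $Z$. For all other $Z$, Theorem~\ref{th:torus} applies.
\end{IEEEproof}

\begin{remark}\label{re:iso}
Taking $r=1$ and $R=0$ recovers a familiar fact. Under Assumption~\ref{as:spec}, a graph $\Gamma\in\calF$ is synchronizing if and only if its only sinks are the synchronized states.
\end{remark}

\section{Almost Global Cluster\\ Synchronization Conditions}\label{sec:main}

We now return to the Kuramoto model. The first two subsections assume an EEP, and the third does not.

\subsection{Synchronization with EEPs: General Case}\label{sec:general}

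The following theorem is our main result.

\begin{theorem}\label{th:main}
Consider \eqref{eq:K} with a partition whose subgraphs $\calG_p$ are copies of members of $\calF$. Suppose that Assumptions~\ref{as:freq} and \ref{as:eep} hold.
\begin{enumerate}
\item For each $\Gamma\in\calF$, let $K_\Gamma$ be a compact set of initial states from which the isolated cluster $\Gamma$ synchronizes. There is $\kappa_0>0$, depending only on $\calF$ and these sets, such that for $\kappa<\kappa_0$, the manifold $\calS_\Pi$ is exponentially stable and attracts every solution starting in $\prod_pK_{\calG_p}$.
\item Suppose also that Assumption~\ref{as:spec} holds. There is $\kappa^*>0$ such that for $\kappa<\kappa^*$, the manifold $\calS_\Pi$ is almost globally stable if and only if every $\calG_p$ is synchronizing. The constant $\kappa^*$ depends only on $\calF$ in case (a), and only on $\calF$ and $r$ in case (b).
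\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Take $\kappa$ so small that Lemma~\ref{le:average} applies and $\sigma$ in \eqref{eq:sigma} is at most $\sigma_1$. The map $\Psi$ preserves null sets, exponential stability, and $\calS_\Pi$, so we may work with \eqref{eq:P}.

The manifold $\calS_\Pi$ is the product $Z_0$ of the synchronized circles. It is invariant for \eqref{eq:P} and hence lies in $\calM_{Z_0}$. Both sets are graphs over $S$, so $\calM_{Z_0}=\calS_\Pi$. By Theorem~\ref{th:torus}, $\calS_\Pi$ is exponentially stable and attracts $\calN_{\rho_1}(Z_0)$.

1) The basin of the synchronized circle of $\Gamma$ is open, so it contains a compact neighborhood $K'_\Gamma$ of $K_\Gamma$. There is $T$ such that, for every $\Gamma\in\calF$, the isolated flow at time $T$ maps $K'_\Gamma$ to within $\rho_1/2$ of that circle. For small $\kappa$, the map $\Psi$ sends $\prod_pK_{\calG_p}$ into $\prod_pK'_{\calG_p}$. Let $L$ be a common Lipschitz constant of the fields $F_\Gamma$. By Gr\"onwall's inequality, each block of $x(t)-\omega t$ stays within $\sigma T\e^{LT}$ of the corresponding isolated solution on $[0,T]$. If $\sigma T\e^{LT}\le\rho_1/2$, then $x(T)\in\calN_{\rho_1}(Z_0)$. None of these restrictions involves $r$.

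2) Choose $\kappa^*\le d/64$ with $72\sqrt{nd\kappa^*}\le\sigma^*$. If every $\calG_p$ is synchronizing, Remark~\ref{re:iso} shows that $Z_0$ is the only product of sink circles. Theorem~\ref{th:ae} then gives almost global stability. Otherwise, there is another product $Z$ of sink circles. The compact set $\calN_{\rho_1}(Z)$ is forward invariant, has interior points, and is disjoint from $\calS_\Pi$. Hence, $\calS_\Pi$ is not almost globally stable.
\end{IEEEproof}

By \eqref{eq:tradeoff}, the first statement contains both parts of \cite[Theorem~3]{KI}. The second one replaces local attraction by attraction of almost every initial state, and it characterizes when this is possible. By Proposition~\ref{pr:generic}, it applies with case (a) to generic weights on arbitrary connected cluster graphs. Two standard classes need no genericity.

\begin{corollary}\label{co:trees}
Suppose that Assumptions~\ref{as:freq} and \ref{as:eep} hold and that each member of $\calF$ is a weighted tree or a complete graph with equal weights. There is $\kappa^*=\kappa^*(\calF,r)>0$ such that $\calS_\Pi$ is almost globally stable whenever
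\[
\beta^2<\kappa^*(\beta+\Omega).
\]
In particular, this holds if $\beta<\kappa^*$ or if $\Omega>\beta^2/\kappa^*$. If $\calF$ contains no complete graph of even order at least four, $\kappa^*$ is independent of $r$.
\end{corollary}

\begin{IEEEproof}
Combine Proposition~\ref{pr:generic}, Remark~\ref{re:iso}, Theorem~\ref{th:main}, and \eqref{eq:tradeoff}.
\end{IEEEproof}

The next example shows that Assumption~\ref{as:spec} cannot simply be omitted from the second statement. The network belongs to the family in \cite[Example~1]{Menara}, with the inter-cluster weights scaled.

\begin{example}\label{ex:square}
Join each node $i\in\bbZ/8\bbZ$ to $i\pm2$ with weight $1$ and to $i\pm1$ with weight $b>0$. Let the even and the odd nodes be the two clusters, and let $\omega=0$. Assumptions~\ref{as:freq} and \ref{as:eep} hold, and $\kappa=2b$. The state $\theta_i=i\pi/4$ is an equilibrium whose Jacobian is $-b/\sqrt2$ times the Laplacian of the $8$-cycle. It is therefore a sink, and $\calS_\Pi$ is not almost globally stable for any $b>0$.

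Nevertheless, each cluster is a synchronizing $4$-cycle. To see this, put $\alpha_1=(y_1-y_3)/2$, $\alpha_2=(y_2-y_4)/2$, and $\alpha_3=(y_1+y_3-y_2-y_4)/2$. The energy is $U=4-4\prod_l\cos\alpha_l$. The three quantities $\sin^2\alpha_1$, $\sin^2\alpha_2$, and $|\sin\alpha_3|$ all satisfy $\dot q=(U-4)q$. At an equilibrium, either two of them equal one or all of them vanish. A limit point of the first kind forces two of them to coincide initially, which happens only on a null set. Equilibria of the second kind are synchronized states or maxima of $U$, and a nonconstant solution cannot approach a maximum.
\end{example}

\subsection{Synchronization with EEPs: A Two-Cluster Case}\label{sec:two}

Corollary~\ref{co:trees} asks for a detuning that is quadratic in the coupling strength. We show that this is the actual cost of almost global convergence.

Let $\calG_1$ be a single edge of weight $1$. Let $\calG_2$ be a path on six nodes with consecutive weights $1,3,4,3,1$. Join every node of $\calC_1$ to every node of $\calC_2$ with weight $b>0$, so that $\beta=6b$. The natural frequency is $\Omega>0$ on $\calC_1$ and $0$ on $\calC_2$. Assumptions~\ref{as:freq}--\ref{as:spec} hold.

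\begin{theorem}\label{th:sharp}
For this network, there are $c,C,b_0>0$ such that the following statements are true.
\begin{enumerate}
\item If $\Omega>8b$, then $\calS_\Pi$ is exponentially stable.
\item If $\Omega\ge Cb^2$, then $\calS_\Pi$ is almost globally stable.
\item If $b\ge b_0$ and $\Omega=cb^2$, then the solutions from a nonempty open set stay away from $\calS_\Pi$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The first statement is an instance of the commuting case in \cite[Theorem~4]{KI}; we give a direct argument. Let $\zeta$ be the difference of the mean phases of the clusters, and let $u^p$ be the deviation of cluster $p$ from its mean. Let $L_p$ be the Laplacian of $\calG_p$, and put $b_1=6b$ and $b_2=2b$. Near $\calS_\Pi$,
\begin{align*}
\dot\zeta&=\Omega-8b\sin\zeta+O(|u|),\\
\dot u^p&=-(L_p+b_p\cos\zeta\,I)u^p+O(|u|^2).
\end{align*}
The function $V:=\sum_p|u^p|^2(\Omega-8b\sin\zeta)^{-b_p/(4b)}$ is comparable to $|u|^2$. It satisfies $\dot V\le-2\lambda V+O(|u|^3)$, where $\lambda>0$ is the smaller of the two algebraic connectivities. This proves the first statement.

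The second statement follows from Corollary~\ref{co:trees}. The third is proved in Appendix~\ref{app:sharp}.
\end{IEEEproof}

Consequently, no condition of the form $\Omega>\Omega^*(\beta)$ with $\Omega^*(\beta)=o(\beta^2)$ as $\beta\to\infty$ can guarantee almost global stability, even for two trees. The competing attractor coexists with an exponentially stable $\calS_\Pi$, so linearization about $\calS_\Pi$ cannot detect it.

\subsection{Attracting Tori without EEPs}\label{sec:noEEP}

Without Assumption~\ref{as:eep}, the manifold $\calS_\Pi$ need not be invariant. For this case, \cite[Theorem~5]{KI} establishes practical stability for initial states near $\calS_\Pi$. Under Assumption~\ref{as:spec}, we can describe almost all solutions.

\begin{theorem}\label{th:noEEP}
Suppose that Assumptions~\ref{as:freq} and \ref{as:spec} hold and that $\kappa<\kappa^*$, with $\kappa^*$ as in the proof of Theorem~\ref{th:main}. Let $m_p$ be the number of sink circles of $\calG_p$. Then \eqref{eq:K} has $m_1\cdots m_r$ disjoint, exponentially stable, invariant Lipschitz $r$-tori, and almost every solution converges exponentially to one of them. Each torus lies within distance $C\sqrt\kappa$ of a product of sink circles, where $C$ depends only on $\calF$. In particular, if every $\calG_p$ is synchronizing, then
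\[
\limsup_{t\to\infty}\dist(\theta(t),\calS_\Pi)\le C\sqrt\kappa
\]
for almost every $\theta(0)$.
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{le:average} and Theorems~\ref{th:torus} and \ref{th:ae}. The tori are the sets $\Psi^{-1}(\calM_Z)$, and they lie within $\sigma/\gamma_1+2\sqrt{n\kappa/d}$ of $Z$. The bound follows from \eqref{eq:sigma}, and the last assertion from Remark~\ref{re:iso}.
\end{IEEEproof}

\section{Conclusions and Future Directions}

Weak coupling and strong detuning were known to make cluster synchronization locally stable. We have shown that, for generic intra-cluster weights and a sufficiently small interaction parameter, they make it almost globally stable exactly when the isolated clusters are synchronizing. The quadratic dependence of the detuning on the coupling strength cannot be improved in general.

Several questions remain. We do not know whether (a) and (b) can be dropped when every nonsynchronized equilibrium is a saddle, or whether the dependence on $r$ in case (b) is necessary. It would also be useful to determine how $\kappa^*$ scales with the size of the clusters.

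\appendix

\subsection{Proof of Proposition~\ref{pr:generic}}\label{app:generic}

We omit the subscript $\Gamma$ and write $a$ for the vector of weights.

1) Take a partition of the nodes into at least two parts, and assign a sign to each edge between different parts. Contract the parts and form the Laplacian with the signed weights $\pm a_{ij}$. By the matrix-tree theorem, its reduced determinant is a nonzero polynomial in $a$. There are finitely many such polynomials. Let $O$ be the set of positive weights at which none of them vanishes. It is open and has full measure.

We claim that $(a,y)\mapsto F(y)\in\one^\perp$ is a submersion for $a\in O$. Let $w\in\one^\perp$ be orthogonal to the range of its derivative. Differentiation in $a_{ij}$ gives $(w_i-w_j)\sin(y_i-y_j)=0$ on every edge. Partition the nodes into the connected parts of the subgraph of edges with nonzero sine. Then $w$ is constant on each part, and the edges between parts have cosine $\pm1$. Differentiation in $y$ gives $J(y)w=0$. Summing this equation over each part, we see that one of the signed Laplacians annihilates the vector of values of $w$. Since $a\in O$, the vector $w$ is constant, and so $w=0$.

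By the parametric transversality theorem, $0$ is a regular value of $y\mapsto F(y)\in\one^\perp$ for almost every $a$. This means that all equilibria are nondegenerate. The property is open in $a$ because the torus is compact.

2) The incidence matrix $B$ of a tree has full column rank. Hence, $\sin(y_i-y_j)=0$ on every edge at an equilibrium, and $J=-B\diag(\pm a_{ij})B^\trans$. This matrix has kernel $\Span(\one)$. It is negative semidefinite only if all signs are positive, that is, only if $y$ is synchronized.

3) Let the weights be $1$. Put $c=\cos y$, $s=\sin y$, $X=\one^\trans c$, and $Y=\one^\trans s$. Then
\[
F=Yc-Xs,\qquad J=cc^\trans+ss^\trans-\diag(Xc+Ys).
\]
Consider an equilibrium with $(X,Y)\ne0$. After a rotation, $X>0$ and $Y=0$, so $s=0$ and $c_i=\pm1$. The equation $Jw=0$ gives $Xw_i=c^\trans w$ for all $i$, so the equilibrium is nondegenerate. If some $c_i=-1$, then $J_{ii}=1+X>0$, and it is a saddle.

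If $X=Y=0$, then $J=cc^\trans+ss^\trans$ is nonzero and has no negative eigenvalue. Its rank is two unless the phases form two antipodal groups of equal size. This is impossible for an odd number of nodes. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:torus}}\label{app:torus}

The family $\calF$ has finitely many sink circles. Choose $\rho_1,\gamma_1>0$ so that their $\rho_1$-neighborhoods are disjoint embedded tubes on which $J_\Gamma\preceq-3\gamma_1I$ on $\one^\perp$. Let $\sigma_1:=\gamma_1\min\{\rho_1/2,1/2\}$. We work in the lifted tube
\[
\calT:=\{z+v+u:v\in S,\ u\in S^\perp,\ \|u\|\le\rho_1\}\subset\bbR^N.
\]
With $P$ the orthogonal projection onto $S$,
\[
\dot v=\omega+PR(x),\qquad\dot u=F(z+u)+(I-P)R(x).
\]
Thus, $\frac{d}{dt}|u^p|\le-3\gamma_1|u^p|+\sigma$. It follows that $\calT$ is forward invariant, and that $\|u\|\le\sigma/\gamma_1\le\rho_1/2$ on its largest invariant subset $\calM:=\bigcap_{t\ge0}\phi_t(\calT)$.

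For two solutions in $\calT$, let $q_1:=\|v-\tilde v\|$ and $q_2:=\|u-\tilde u\|$. For almost every $t$,
\[
\dot q_1\ge-\sigma(q_1+q_2),\qquad\dot q_2\le-3\gamma_1q_2+\sigma(q_1+q_2).
\]
Since $2\sigma\le\gamma_1$, we obtain
\begin{equation}\label{eq:squeeze}
\tfrac{d}{dt}(q_2-q_1)\le-\gamma_1(q_2-q_1).
\end{equation}
For two solutions in $\calM$, we have $q_2-q_1\le2\rho_1$ at all negative times. Then \eqref{eq:squeeze} forces $q_2\le q_1$. Hence, $\calM$ is the graph of a $1$-Lipschitz function $h$ on a subset of $S$.

For each $t\ge0$, the continuous map $v\mapsto P(\phi_t(z+v)-z)$ is at bounded distance from the identity of $S$. It is onto by Brouwer's theorem. The nested closed sets $\phi_t(\calT)$ therefore meet every compact fiber $\{v=\mathrm{const}\}$ of $\calT$, and so does $\calM$. Thus, $h$ is defined on all of $S$. It is periodic because $\calM$ is invariant under translations by $S\cap2\pi\bbZ^N$.

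Finally, take a solution in $\calT$ and a time $t\ge0$. Compare it with the solution in $\calM$ for which $\tilde v(t)=v(t)$. By \eqref{eq:squeeze} and the Lipschitz property,
\begin{align*}
\|u(t)-h(v(t))\|&\le\e^{-\gamma_1t}\bigl(q_2(0)-q_1(0)\bigr)\\
&\le\e^{-\gamma_1t}\|u(0)-h(v(0))\|.
\end{align*}
Near $\calM$, the quantity $\|u-h(v)\|$ lies between $\dist(x,\calM)$ and $2\dist(x,\calM)$. This proves the theorem. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{le:confine}}\label{app:confine}

In the frame rotating with $\omega$, each block satisfies
\[
\dot y=-\nabla U(y)+g(t),\qquad|g(t)|\le\sigma,
\]
with $U=U_\Gamma$ for some $\Gamma\in\calF$. Since $\calF$ is finite and components are invariant under rotation, it suffices to treat this equation.

Let $E$ be the set of equilibria. Decrease $\rho$ so that the closed $\rho$-neighborhoods of the components are disjoint and do not cover the torus. Let $m>0$ be the minimum of $|\nabla U|$ on $\{\dist(y,E)\ge\rho/2\}$. Choose $\nu>0$ such that $2\nu$ is smaller than $m\rho/6$ and than every gap between distinct critical values of $U$. Then choose $\sigma_2\in(0,m/2)$ such that $U$ is within $\nu$ of a critical value on
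\[
A:=\{y:|\nabla U(y)|\le2\sigma_2\}.
\]
Note that $\dist(y,E)<\rho/2$ on $A$.

Outside $A$, we have $\dot U\le-|\nabla U|^2/2\le-2\sigma_2^2$. Hence, the solution visits $A$ at arbitrarily large times. Let $c$ be the least critical value such that $y(t_1)\in A$ and $|U(y(t_1))-c|\le\nu$ for some $t_1$. After $t_1$, the energy cannot exceed $c+\nu$, because the levels just above $c+\nu$ do not meet $A$. Nor can it fall below $c-\nu$, because the next visit to $A$ would contradict the minimality of $c$.

When $\dist(y,E)\ge\rho/2$, we have $|\dot y|\le\frac32|\nabla U|$, and so $\dot U\le-\frac m3|\dot y|$. A passage from distance $\rho/2$ to distance $\rho$ would lower $U$ by at least $m\rho/6>2\nu$. No such passage occurs after $t_1$. The solution therefore stays within $\rho$ of $E$ and, by continuity, of a single component. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{le:null}}\label{app:null}

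By Assumption~\ref{as:spec} and compactness, there is $\gamma>0$ with the following properties for all $\Gamma\in\calF$. The largest eigenvalue at every saddle is at least $4\gamma$. No equilibrium has an eigenvalue in $(0,4\gamma)$ in case (a), or in $(-4\gamma,0)$ in case (b). Put $\ell:=2\gamma$ in case (a) and $\ell:=-2\gamma$ in case (b).

Choose $\rho_0\le\rho_1$ such that $J_\Gamma$ has no eigenvalue in $[\ell-\gamma,\ell+\gamma]$ within distance $\rho_0$ of the equilibria. On $\calN_{\rho_0}(Z)$, let $P_+(x)$ and $P_-(x)$ be the orthogonal spectral projections of $J(x)$ for the eigenvalues above and below $\ell$. They are block diagonal, smooth, of constant rank, and invariant under translations by $S$. Since $Z$ has a factor of saddles, $k:=\operatorname{rank}P_+\ge1$. Let $L$ bound $J$ and the first derivatives of $J$ and $P_\pm$ in the norm $\|\cdot\|$. The numbers $\gamma$, $\rho_0$, and $L$ can be chosen to depend only on $\calF$.

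Let $s=1$ in case (a). In case (b), $s\in(0,1]$ is a small number specified in Step~4. Choose $\delta\in(0,1)$, and then $\rho\le\rho_0$ and $\sigma_3$, so small that
\begin{gather}
4L\delta<\gamma,\qquad8L\rho<\gamma\delta,\label{eq:c1}\\
\mu:=L\delta+\sigma_3+L(L\rho+\sigma_3)\le\gamma s/2.\label{eq:c2}
\end{gather}
For a vector $w$ at a point $x$, write $q_\pm:=\|P_\pm(x)w\|$. Then $q_\pm\le\|w\|\le q_++q_-$.

\emph{Step 1: Invariant cones.}
Let $x(t)$ be a solution in $\calN_\rho(Z)$. Let $w(t)$ be either a solution of the variational equation along $x(t)$, or the difference between another lifted solution and $x(t)$ on an interval where $\|w\|\le\delta$. In both cases,
\[
\dot w=(J(x)+\Delta(t))w,\qquad\|\Delta(t)\|\le L\delta+\sigma.
\]
The projections do not vary in the direction $\omega$, so $\|\frac{d}{dt}P_\pm(x(t))\|\le L(L\rho+\sigma)$. Hence,
\[
\bigl\|\tfrac{d}{dt}(P_\pm w)-JP_\pm w\bigr\|\le\mu\|w\|.
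\]
Considering a block in which the maximum defining $q_\pm$ is attained, we find that for almost every $t$,
\begin{align*}
\dot q_+&\ge(\ell+\gamma)q_+-\mu(q_++q_-),\\
\dot q_-&\le(\ell-\gamma)q_-+\mu(q_++q_-).
\end{align*}
By \eqref{eq:c2}, for every $s'\in[s,1]$,
\begin{equation}\label{eq:cone}
\tfrac{d}{dt}(s'q_+-q_-)\ge\ell\,(s'q_+-q_-).
\end{equation}

\emph{Step 2: Thinness of $\calN_\rho(Z)$.}
Let $x,x+w\in\calN_\rho(Z)$ with $\|w\|\le\delta$. Suppose that $q_+\ge q_-$ in case (a), or that $q_-\ge q_+$ in case (b). We claim that $\|w\|<\delta$.

Indeed, $\|F\|\le L\rho$ at both points, so $\|J(x)w\|\le2L\rho+L\delta^2$. The eigenvalues of $J(x)$ exceed $\gamma$ in modulus on the range of $P_+$ in case (a), and on the range of $P_-$ in case (b). By \eqref{eq:c1},
\[
\|w\|\le2\max\{q_+,q_-\}\le(4L\rho+2L\delta^2)/\gamma<\delta.
\]

\emph{Step 3: Case (a).}
Suppose that $x,x+w\in\Lambda_Z$ with $\|w\|\le\delta$ and $q_+>q_-$. As long as $\|w(t)\|\le\delta$, \eqref{eq:cone} shows that $q_+-q_-$ is positive and grows at least like $\e^{2\gamma t}$. By Step~2, $\|w(t)\|$ then never reaches $\delta$. This contradicts the exponential growth.

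Thus, near each of its points, the closed set $\Lambda_Z$ avoids a nonempty open cone with vertex at that point. It has no Lebesgue density point and is therefore null. No constant used in this case depends on $r$.

\emph{Step 4: Case (b), growth of volume.}
On $Z$, the matrix $P_+J$ is positive semidefinite and has trace at least $4\gamma$. Let $x\in\calN_\rho(Z)$, and let $W$ be a $k$-dimensional subspace whose vectors satisfy $q_-\le sq_+$ at $x$. The orthogonal projection $P_W$ differs from $P_+(x)$ by at most $s\sqrt r$ in spectral norm. Hence,
\[
\tr\bigl[P_W(J(x)+DR(x))\bigr]\ge4\gamma-C(s+\rho+\sigma),
\]
where $C$ depends only on $\calF$ and $r$. We take $s$, $\rho$, and $\sigma_3$ so small that the right-hand side is at least $\gamma$.

Fix $x_*\in\Lambda_Z$, and let $W$ be the range of $P_+(x_*)$. Choose an open ball $B$ about $x_*$, of diameter less than $\delta$, such that every nonzero $w\in W$ satisfies $q_-<sq_+$ at every point of $B\cap\Lambda_Z$. Let $\Sigma$ be the intersection of $B\cap\Lambda_Z$ with a translate of $W$ in a chart containing $B$.

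For $x\in\Sigma$, \eqref{eq:cone} keeps the subspaces $D\phi_t(x)W$ in the cone $q_-\le sq_+$. The trace above is the logarithmic growth rate of $k$-dimensional volume on these subspaces. Since $\phi_t$ is injective, the area formula gives
\begin{equation}\label{eq:growth}
\calH^k(\phi_t(\Sigma))\ge\e^{\gamma t}\calH^k(\Sigma).
\end{equation}

\emph{Step 5: Case (b), a bound on volume.}
Let $x\ne\tilde x$ be points of $\Sigma$, and suppose that $\phi_t(\tilde x)=\phi_t(x)+w$ with $\|w\|\le\delta$. We claim that $q_+>q_-$ for $w$ at $\phi_t(x)$. Otherwise, follow $w$ backward in time. By \eqref{eq:cone} with $s'=1$ and Step~2, the inequalities $q_+\le q_-$ and $\|w\|<\delta$ persist down to time $0$. At that time, $w$ must be the short difference $\tilde x-x\in W$, for which $q_+>q_-$. This contradiction proves the claim.

Cover $\calN_\rho(Z)$ by finitely many subsets $B_i$ of diameter at most $\delta$ on which $P_+$ varies by at most $1/4$, and fix $x_i\in B_i$. If $w$ is the short difference of two points of $\phi_t(\Sigma)\cap B_i$, the claim gives $q_+\ge\|w\|/2$. Hence, $\|P_+(x_i)w\|\ge\|w\|/4$. The set $\phi_t(\Sigma)\cap B_i$ is thus the image, under a $4$-Lipschitz map, of a subset of a fixed $k$-dimensional ball.

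It follows that $\calH^k(\phi_t(\Sigma))$ is bounded in $t$. By \eqref{eq:growth}, $\calH^k(\Sigma)=0$. Fubini's theorem shows that $B\cap\Lambda_Z$ is null, and finitely many such balls cover $\Lambda_Z$. \hfill\IEEEQED

\subsection{Proof of the Third Statement of Theorem~\ref{th:sharp}}\label{app:sharp}

Write $x_1,x_2$ for the phases in $\calC_1$ and $y_1,\dots,y_6$ for those in $\calC_2$. Let $F_2:=F_{\calG_2}$. We fix a large number $k$ below, set $\Omega=b^2/k$, and let $b\to\infty$.

\emph{Step 1: Second-order averaging.}
Apply the transformation \eqref{eq:H} with all inter-cluster edges treated as fast. Since $H$ and $DH$ are $O(1/b)$, the new vector field is $\omega+F+W+O(1/b)$, where $W:=DH\,G$ does not depend on $b$. Explicitly, put
\[
w_{ij}:=k\sin(x_i-y_j)\Bigl[\sum_l\sin(x_i-y_l)+\sum_m\sin(x_m-y_j)\Bigr].
\]
The $x_i$-entry of $W$ is $-\sum_jw_{ij}$, and its $y_j$-entry is $\sum_iw_{ij}$.

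Split $W=\bar W+\tilde W$, where $\bar W$ is the average over common rotations of $x_1$ and $x_2$. The field $\tilde W$ is a combination of terms $\cos(x_i+x_m-y_j-y_l)$. A second transformation $\mathrm{id}+\tilde H$, with $D\tilde H\,\omega=-\tilde W$ and $\tilde H,D\tilde H=O(1/\Omega)$, removes it. The two $x$-entries of $\bar W$ are equal. Its $y_j$-entry is $k\sum_l\cos(y_l-y_j)$ plus a term independent of $j$.

Put $c:=\cos y$, $s:=\sin y$, $X:=\one^\trans c$, and $Y:=\one^\trans s$. Modulo rotations of each cluster, the transformed system is an $O(1/b)$ perturbation of
\begin{equation}\label{eq:second}
\begin{aligned}
\tfrac{d}{dt}(x_1-x_2)&=-2\sin(x_1-x_2),\\
\dot y&=F_2(y)+k(Xc+Ys).
\end{aligned}
\end{equation}
Suppose that the second equation has a nonsynchronized equilibrium modulo rotation, with a Hurwitz Jacobian. A small sublevel set of a quadratic Lyapunov function for \eqref{eq:second} is then forward invariant for the transformed system when $b$ is large. Both transformations tend to the identity, so the third statement follows with $\Omega/b^2=1/k$. It remains to find such an equilibrium.

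\emph{Step 2: Existence.}
With $\mu:=1/k$, we solve
\begin{equation}\label{eq:ift}
\begin{gathered}
F_2(y)+\xi c+\eta s=\nu\one,\\
X=\mu\xi,\qquad Y=\mu\eta,\qquad\one^\trans y=0
\end{gathered}
\end{equation}
for $(y,\xi,\eta,\nu)$. At $y^*:=\frac\pi6(-5,-3,-1,1,3,5)$, we have
\[
c=\tfrac{\sqrt3}2(-1,0,1,1,0,-1),\quad s=\tfrac12(-1,-2,-1,1,2,1),
\]
and $F_2(y^*)=-\sqrt3\,s$. Thus, $(y^*,0,\sqrt3,0)$ solves \eqref{eq:ift} at $\mu=0$. Define the symmetric matrix
\[
M:=DF_2(y)+\diag(\eta c-\xi s).
\]
At this solution, the quadratic form $q(v):=-2v^\trans Mv$ is
\[
q(v)=\sum_{j=1}^5a_j(v_{j+1}-v_j)^2+3(v_1^2+v_6^2-v_3^2-v_4^2),
\]
where $(a_1,\dots,a_5)=(1,3,4,3,1)$. The space $T:=\{\one,c,s\}^\perp$ has the basis
\begin{gather*}
(1,-2,1,1,-2,1),\qquad(1,0,-1,1,0,-1),\\
(1,-1,1,-1,1,-1).
\end{gather*}
In this basis, $q$ has the positive definite matrix
\[
\begin{bmatrix}72&0&0\\0&24&-12\\0&-12&48\end{bmatrix}.
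\]
Hence, $M$ is negative definite on $T$. Moreover, $q(c)=q(s)=6$, $|c|^2=|s|^2=3$, and $c^\trans s=0$. The compression of $M$ to $\Span(c,s)$ therefore has trace $-2$.

A vector $(v,\xi',\eta',\nu')$ in the kernel of the linearization of \eqref{eq:ift} at $\mu=0$ satisfies $v\in T$ and $Mv+\xi'c+\eta's=\nu'\one$. Multiplying by $v^\trans$ gives $v=0$, and then $\xi'=\eta'=\nu'=0$. By the implicit function theorem, \eqref{eq:ift} has a solution that depends continuously on small $\mu$. For $\mu>0$, it is an equilibrium modulo rotation of the second equation in \eqref{eq:second}, and it is close to $y^*$.

\emph{Step 3: Stability.}
Let $Q$ be the orthogonal projection onto $\one^\perp$. The Jacobian modulo rotation is $Q[M+k(sc^\trans-cs^\trans)]Q$, evaluated at this equilibrium. Decompose $\one^\perp$ into $\Span(Qc,Qs)$ and its orthogonal complement, using orthonormal bases that are continuous in $\mu$. The Jacobian becomes
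\[
A_\mu=\begin{bmatrix}\mu^{-1}K+M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}
\]
with $K$ and $M_{ij}$ continuous in $\mu$. Here, $K$ is a skew-symmetric $2\times2$ matrix. At $\mu=0$, its eigenvalues are $\pm3\mathrm i$, and we have $\tr M_{11}=-2$ and $M_{22}\prec0$.

As $\mu\to0$, the polynomial $\mu^2\det(\lambda I-A_\mu)$ converges to $9\det(\lambda I-M_{22}|_{\mu=0})$. Three eigenvalues of $A_\mu$ therefore tend to negative numbers, namely the eigenvalues of $M_{22}|_{\mu=0}$. The other two, multiplied by $\mu$, tend to $\pm3\mathrm i$, so they are complex conjugates. Since $\tr A_\mu=\tr M_{11}+\tr M_{22}$, their real part tends to $-1$. Thus, $A_\mu$ is Hurwitz for large $k$, which completes the proof. \hfill\IEEEQED

\end{document}
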